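# Sending a Message Through a Network with Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice and Bob are nodes in a synchronous network of two-way binary links, and Alice has an $L$-bit message for Bob. An adversary flips a finite number $T_e$ of bits on each link $e$. It knows the network, the algorithm and the message, but sees neither the traffic nor the nodes' random bits. The nodes know an error tolerance $\delta$ and an upper bound $m$ on the number of links. They share no randomness, they know neither the topology nor any bound on the noise, and only Alice knows $L$.

We show that the optimal number of steps for this task is asymptotically

$$n^*=\inf_f \frac{L+\sum_e T_e\,\psi(f_e)}{|f|},\qquad \psi(x)=\log_2\frac{1}{2^{1-x}-1},$$

where $f$ ranges over flows from Alice to Bob that put less than one unit on each link, and $|f|$ is the value of the flow. For fixed $m$ and $\delta$, as $n^*\to\infty$, a single algorithm delivers the message and halts Alice and Bob within $(1+o(1))n^*$ steps, with probability at least $1-\delta$. The other nodes eventually halt too. Any algorithm that succeeds with probability $2/3$ needs $(1-o(1))n^*$ steps in the worst case, even if it is told the topology, $L$ and every $T_e$. So ignorance of the noise is asymptotically free with one receiver. We also give a network with two receivers in which it is not.

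**Keywords:** Unknown Noise, Network Capacity, Adversary, Rateless Codes, AMD Codes, Flows over Time

## 1 Introduction

How long does it take to move a message across a network when nobody knows how noisy the links will be? Aggarwal, Dani, Hayes and Saia [1] studied this question for one link. Against an unknown number $T$ of flips, their algorithm delivers $L$ bits with error probability $\delta$, and both parties halt. Its expected cost is

$$L+O\big(T+\min(T+1,L/\log L)\log(L/\delta)\big).$$

They asked for matching upper and lower bounds, and for an extension to a source and a target in an arbitrary network.

We determine the optimal time for every synchronous network, including the leading constant. As in [1], the links are private, so the adversary chooses its flips without seeing the traffic. Some such assumption is needed, because an omniscient adversary with no limit on its flips can impersonate Alice [6, Theorem 6.1].

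A *flow* $f$ gives each link a direction and an amount $f_e\in[0,1)$. It is conserved at all nodes except Alice and Bob, and its net value $|f|$ out of Alice is positive. All logarithms are base 2. Define

$$\psi(x)=-\log(2^{1-x}-1),\qquad n^*=\inf_f\frac{L+\sum_eT_e\psi(f_e)}{|f|}.$$

Let $d(v)$ be the distance from $v$ to Bob when link $e$ has length $T_e$, and let $d=d(\text{Alice})$. Our main results, in the model of Section 1.2, are as follows.

**Theorem 1.1.** *There is an algorithm, whose only parameters are $\delta$ and a bound $m$ on the number of links, with the following guarantee. For every network, message and finite noise pattern, with probability at least $1-\delta$, Bob outputs the message and, for all $\alpha\in(0,1)$:*

1. *Alice and Bob halt within $(1+\alpha)n^*+A$ steps;*
2. *every other node $v$ halts within $(1+\alpha)(n^*+2d(v))+A$ steps.*

*Here $A=\mathrm{poly}(m,1/\alpha,\log(1/\delta))$. A variant uses local computation polynomial in $L$, $m$, $1/\delta$ and the elapsed time. For that variant, $A$ is a larger function of $m$, $\alpha$ and $\delta$ alone.*

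**Theorem 1.2.** *There is a constant $C$ for which the following holds. Fix $\alpha\in(0,1)$, a network with at most $m$ links, $L$, and numbers $T_e$, such that $n^*\ge Cm^2/\alpha^4$. Suppose that, for every message and every pattern of at most $T_e$ flips on each link $e$, an algorithm makes Bob output the message within $n$ steps with probability at least $2/3$. Then $n>(1-\alpha)n^*$. This holds even if the nodes know all these parameters and share randomness hidden from the adversary.*

Several special cases are of interest. Let $h$ be the binary entropy function. Let $N(L,T)$ be the solution $N>2T$ of Shannon's equation $N(1-h(T/N))=L$, and let $\lambda$ be the edge connectivity between Alice and Bob. The following values come from Lemmas 2.1 and 4.4.

- **One link.** Here $n^*=N(L,T)$. Thus one algorithm meets Shannon's bound at every noise level, although its acknowledgements travel over the attacked link. It takes $L+o(L)$ steps whenever $T=o(L)$, and $(2+o(1))T$ steps when $L=o(T)$.
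- **A total of $T$ flips.** Here $n^*\le N(L,T)/\lambda$, with equality when the flips are divided evenly over a minimum cut.
- **A path.** Here $n^*=N(L,\sum_eT_e)$. Taking a minimum cut of the individual link capacities would predict $N(L,\max_e T_e)$. That prediction can be too small by a factor approaching the length of the path.
- **The extremes.** Without noise, $n^*=L/\lambda$. When $L=o(d)$, we have $n^*=(2+o(1))d$. So the formula moves from maximum flow to shortest path as the noise grows.

The relays in our algorithm only store and forward pieces made by Alice, so mixing data inside the network gains nothing asymptotically. With a second receiver, however, knowing the noise does help.

**Theorem 1.3.** *There is a fixed network with two receivers such that, for all large $L$, two lists of budgets $(T_e)$ have the following property. For each list, some algorithm delivers the message to both receivers within $1.02L$ steps with probability at least $2/3$. No single algorithm does so within $1.05L$ steps for both lists.*

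These results concern the leading term. We have not optimized the polynomial $A$, and its degree is large. On one link with very few flips, the additive overhead of [1] is smaller than ours.

### 1.1 Related Work

**Unknown Noise.** Dani et al. [6] introduced interactive coding with an unknown number of flips. Fargion, Gelles and Gupta [8] obtained cost $O(L+T)$ with exponentially small error. Aggarwal et al. [2] simulate multiparty protocols over arbitrary networks with logarithmic overhead in communication. These works handle general protocols, but do not determine the leading constant when the noise is comparable to $L$.

**Oblivious Channels and Rateless Codes.** Against a known fraction $p<1/2$ of oblivious flips, the capacity of one link is $1-h(p)$ [5, 10]. Shayevitz and Feder [15] and Eswaran et al. [7] adapt to an unknown noise sequence, using common randomness and noise-free feedback. We have neither resource. From Guruswami and Smith [10] we take two ideas: composing an AMD code with a linear list-decodable code, and placing control information at random positions. Random meeting times are used against jamming in [12]. Confirming data by fingerprints and halting on silence follow [1, 6].

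**Adversarial Networks.** Kosut and Kliewer [13] study when an arbitrarily varying link, with no budget on its states, can be replaced by a noiseless pipe. Tian et al. [19] give optimal codes against corrupted nodes, using shared secrets. Pereg and Steinberg [14] study the three-node arbitrarily varying relay channel. In our problem every link may be attacked, each with its own unknown budget.

**Flows over Time.** Our forwarding rule and its quadratic potential come from the local balancing method of Awerbuch and Leighton [3]. Our lower bound uses a cut that moves with time, as in Ford and Fulkerson [9] and Haeupler, Wajc and Zuzic [11]. The formula for $n^*$ is a convex-cost analogue of the dynamic flow formula in [9], with noise budgets in place of transit times.

### 1.2 Formal Model

*Initial State.* The network is a connected multigraph with at most $m$ links. Nodes other than Alice and Bob are *relays*. Each node knows $m$, $\delta\in(0,1)$, its own links, and whether it is Alice, Bob or a relay. Each has private random bits. Alice holds $M\in\{0,1\}^L$, where $L\ge1$.

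*Channel steps.* All nodes start together and proceed in synchronous steps. In each step, each endpoint of a link either sends a bit on it or listens. An endpoint that sends hears nothing on that link. If exactly one endpoint sends, the link carries its bit. A halted node never sends, and local computation takes no time. We count steps rather than bits sent, because silence can also convey information.

*The Adversary.* Before the execution, and with knowledge of everything except the random bits, the adversary picks a finite set of steps for each link $e$. In those steps the bit on the link is inverted, whichever way it travels. The size of this set is $T_e$. Every chosen step counts, whether or not anyone is listening.

*Silence on the channel.* We use the convention of [1, 6]. A link is silent when neither endpoint sends. In the first step of a silent run, it carries a *free bit*, which the adversary has chosen for that step at no cost. In each later step of the run, it repeats the previous bit. Flips apply in silent steps too, so each change within a run costs one flip. A listener is not told that the link is silent.

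### 1.3 Paper organization

Section 2 gives a fixed-length procedure for one link, and Section 3 analyzes it. Section 4 builds the network algorithm from this procedure and proves Theorem 1.1. Section 5 proves Theorems 1.2 and 1.3. Section 6 lists open problems.

## 2 A Single Link

Our procedure for one link moves almost as much data as the actual noise permits. It also detects a halted neighbor, unless the noise rate is close to $1/2$ or above it.

### 2.1 Notation

*Capacity.* For $\ell,T\ge0$, let $g(\ell,T)=\ell(1-h(T/\ell))$ if $T<\ell/2$, and let $g(\ell,T)=0$ otherwise.

**Lemma 2.1.** *The function $\psi$ is increasing and convex on $[0,1)$, and $2x\le\psi(x)\le 2x/(1-x)$. Moreover,*

$$g(\ell,T)=\sup_{0\le x<1}\big(\ell x-T\psi(x)\big).\tag{2.1}$$

*Hence $g$ is subadditive in the pair $(\ell,T)$, and is nondecreasing and 1-Lipschitz in $\ell$.*

*Proof.* We have $\psi(0)=0$. The derivative $\psi'(x)=2/(2-2^x)$ increases and lies between $2$ and $2/(1-x)$. For (2.1), substitute $x=1+\log(1-p)$ with $0<p\le1/2$. The expression becomes $\ell+(\ell-T)\log(1-p)+T\log p$, whose supremum is reached as $p\to\min(T/\ell,1/2)$. The last claims hold because $g$ is a supremum of linear functions with slopes in $[0,1)$ in $\ell$. ∎

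*Parameters.* Let $w\ge w_0$ be an integer, where $w_0$ is a sufficiently large constant. Let $q$ be the least power of two that is at least $w^{35}$. Set

$$\varepsilon=1/w,\quad k=w^5,\quad \rho=w^{-8},\quad Q=w^{22},\quad R=w^{25},$$

$$b=q(q-1),\quad S=w^{19}b,\quad B=Rb,\quad K=(1-2\varepsilon)kS.$$

The procedure lasts $B=\Theta(w^{95})$ steps, divided into $R$ *frames* of $b$ steps. A *packet* has $K$ bits. Note that $kS=\varepsilon B$.

A frame is *clear* if it contains at most $(1/2-\varepsilon)b$ flips. A $b$-bit string is *quiet* if it has at most $(1/2-2\varepsilon)b$ bit alternations. For an interval $I$ of frames containing $T_I$ flips, write $g(I)=g(|I|b,T_I)$. Since $1-h(1/2-\varepsilon)\le4\varepsilon^2\le\varepsilon$, subadditivity gives

$$g(I)\le cb+\varepsilon|I|b\qquad\text{if $I$ has at most $c$ clear frames.}\tag{2.2}$$

*Fingerprinting.* View a packet $X$ as a polynomial with coefficients in $\{0,1\}$. A fingerprint of $X$ is $(r,X(r))$, for a fresh uniform $r\in GF(2^{2k})$. It matches a fixed different packet with probability at most $K2^{-2k}$.

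*Algebraic Manipulation Detection Codes.* We use the following code.

**Theorem 2.2** ([4]). *Let $t$ be odd. Encode $s\in GF(2^{2k})^t$ as $(s,r,r^{t+2}+\sum_{i=1}^ts_ir^i)$, with $r$ uniform. For fixed $s$, adding a fixed nonzero string to the encoding yields a valid encoding with probability at most $(t+1)2^{-2k}$.*

*Notes.* A *note* is a control message, padded to a fixed length $O(Rk)=O(w^{30})$. To send one, first apply the AMD code with fresh randomness. Take the resulting bits as the coefficients of a polynomial $F$ over $GF(q)$. For each $x\in GF(q)$, send the block

$$\big(\mathrm{Tr}(F(x)\gamma^i)\big)_{i=0}^{q-2},$$

where $\gamma$ generates $GF(q)^\times$ and $\mathrm{Tr}$ is the trace to $GF(2)$. These blocks fill one frame. The map from coefficient bits to the frame is linear over $GF(2)$, and we call its values *codewords*.

This is the usual concatenation of Reed–Solomon and Hadamard codes [18]. The coordinates are ordered so as to give the second part of the next lemma.

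**Lemma 2.3.** *For any $y\in\{0,1\}^b$:*

1. *At most $q$ codewords lie within distance $(1/2-\varepsilon)b$ of $y$, and they can be listed in time $\mathrm{poly}(w)$.*
2. *At most $q$ codewords $c$ make $c\oplus y$ quiet.*

*Proof.* We use Sudan's theorem [17]. Given $N$ points in $GF(q)^2$, at most $\sqrt{N/t}$ polynomials of degree at most $t$ pass through more than $2\sqrt{Nt}$ of them. These can be listed in time $\mathrm{poly}(N,q)$.

The *correlation* of two strings is their number of agreements minus their number of disagreements. By Parseval's identity, for each block of $y$, at most $4w^2$ values of $F(x)$ give correlation at least $\varepsilon q/2$. This defines at most $4w^2q$ points.

A codeword as in part 1 has total correlation at least $2\varepsilon b\ge\varepsilon q^2$ with $y$. Blocks below the threshold contribute at most $\varepsilon q^2/2$ in total, and each other block contributes at most $q$. So $F$ passes through at least $\varepsilon q/2$ of the points. Its degree is $O(w^{30})$ and $q\ge w^{35}$, so Sudan's theorem gives part 1.

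For part 2, take differences of adjacent bits within each block. For the codeword of $F$, these are $\mathrm{Tr}((1+\gamma)F(x)\gamma^i)$ for $0\le i\le q-3$. If $c\oplus y$ is quiet, their correlation with the differences of $y$ is at least

$$q(q-2)-(1-4\varepsilon)b=4\varepsilon b-q\ge\varepsilon q^2.$$

The same argument now applies to the polynomial $(1+\gamma)F$. ∎

To *decode a note*, compute the list in part 1 and return the note in its first valid AMD encoding. Return nothing if there is no such encoding or the note is malformed.

*Data.* Encode a packet by a Reed–Solomon code of length $S$ and dimension $(1-2\varepsilon)S$ over $GF(2^k)$. This code corrects $\varepsilon S$ wrong symbols. Index its symbols by $\mathbb Z_S$.

A *seed* consists of independent uniform pairs $(\sigma_z,c_z)\in\mathbb Z_S\times\{0,1\}^k$, for $z=1,\dots,R$. Frame $z$ *covers* the symbols $\sigma_z,\dots,\sigma_z+b-1$. To send a packet in frame $z$, transmit the inner products of these $b$ symbols with $c_z$, modulo 2.

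A listener forms a *candidate* from an interval of frames as follows. It treats frames it did not hear as all zero. For each symbol, it picks a value that disagrees with the fewest recorded bits. It then runs the Reed–Solomon decoder, using an arbitrary packet if decoding fails.

### 2.2 Algorithm overview

A public schedule for acknowledgements would let the adversary block them cheaply. So each endpoint sends notes, and pauses to listen, in a sparse random set of frames.

This creates frames in which both endpoints listen, and in those the adversary can write any note it likes. An endpoint therefore accepts a note only if the note repeats its private nonce. Each endpoint repeats *all* the nonces it has heard, so a forged nonce cannot displace the real one.

A running neighbor may also be silent most of the time. An endpoint concludes that its neighbor has halted only if it has accepted nothing, despite hearing enough quiet frames for a handshake to have succeeded.

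**Algorithm 1: $\mathrm{Link}_w$, run by each endpoint.** The input is a *label* in $\{0,\dots,w\}$ and packets $X_1,\dots,X_w$.

1. Draw a $2k$-bit nonce and a seed. Start with empty lists *heard* and *marks*, and with *linked* false.
2. In each frame $z=1,\dots,R$, independently choose to *signal* with probability $\rho$, to *probe* with probability $\rho$, and to *work* otherwise. Take the first action below that applies.
   - **If signalling,** send the note (nonce, *heard*, label, *linked*, seed, *marks*, report). The report is empty unless you are the receiver and *marks* $=(z_0,\dots,z_i)$ with $0\le i<w$. In that case, form the candidate $Y_z$ from frames $z_i+1,\dots,z-1$. The report is then $i+1$ together with a fingerprint of $Y_z$.
   - **If working as the sender,** with *marks* $=(z_0,\dots,z_i)$ and $0\le i<w$, send $X_{i+1}$ in this frame.
   - **Otherwise,** listen, record the frame, and try to decode a note. If you obtain one, add its nonce to *heard*. If its *heard* list contains your own nonce, *accept* it.
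3. On accepting a note in frame $z$, set *linked* to true. You are the *sender* if your label exceeds the note's label, and the *receiver* if it is smaller. Take the action below that applies, if any.
   - A receiver copies the note's seed and *marks*.
   - A sender with empty *marks* sets *marks* $=(z)$ if the note's *linked* flag is true.
   - A sender with *marks* $=(z_0,\dots,z_i)$ and $0\le i<w$ checks whether the report has index $i+1$ and matches $X_{i+1}$. If so, it appends $z$ to *marks*, which *confirms* $X_{i+1}$.
4. At the end, a receiver with *marks* $=(z_0,\dots,z_i)$ outputs $Y_{z_1},\dots,Y_{z_i}$. An endpoint raises an *alarm* if *linked* is false and it heard at least $2Q$ quiet frames.

### 2.3 Example Run

Suppose that $u$ has a larger label than $v$.

1. In a silent frame, the adversary forges a note. Endpoint $v$ stores the false nonce but does not accept the note.
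2. The endpoints meet in a few clear frames. They learn each other's nonces and become linked, and $u$ starts sending $X_1$.
3. The early reports from $v$ do not match, so $u$ continues with $X_1$.
4. Eventually $v$ decodes $X_1$, and a report arrives while $u$ is probing. Then $u$ moves on to $X_2$.
5. A later note tells $v$ which candidate was confirmed and where $X_2$ began. Since $v$ has been recording, it can use the frames sent in the meantime.

## 3 Analysis

Fix the inputs and the noise. Call a frame *special* if some endpoint signals or probes in it. We define five bad events.

1. *Scheduling Failure.* There are more than $8\rho R$ special frames. Or both endpoints are running and, for some ordering $(u,v)$ of them, some $Q$ consecutive members of the sequence of clear frames include no frame in which $u$ signals and $v$ probes.
2. *Note Failure.* After the noise is added, a transmitted note is quiet, or decodes to a different note, or fails to decode although its frame is clear.
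3. *Forgery.* An endpoint accepts a note in a frame in which its neighbor sent no note.
4. *Fingerprint Failure.* A report on a wrong candidate matches the sender's packet with that index.
5. *Seed Failure.* For the sender's seed, some interval $I$ with $g(I)\ge(1+\varepsilon)\varepsilon B$ has more than $\varepsilon S/2$ weak symbols.

To define *weak*, imagine that one packet is sent and heard in every frame of $I$. A symbol is weak if some wrong value has no more disagreements than the true value. By linearity, this depends only on the seed and the noise.

### 3.1 Probability of Failure

**Lemma 3.1.** *Seed Failure has probability at most $R^2\exp(-w^{11}/32)$.*

*Proof.* Fix such an interval $I$ and one symbol. Let $\ell=|I|b$ and $p=T_I/\ell<1/2$. Score a proposed value by adding $\log(2(1-p))$ for each agreement and $\log(2p)$ for each disagreement, where $\log0=-\infty$.

In each frame, the symbol occupies any given position with probability $1/S$, independently across frames. So the score of the true value has mean

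$$g(I)/S\ge(1+\varepsilon)k.$$

Its variance is at most

$$\frac{\ell}{S}\Big((1-p)\log^2(2(1-p))+p\log^2(2p)\Big)\le\frac{2B}{S}=2wk,$$

where the second term is zero if $p=0$. By Chebyshev's inequality, this score is below $(1+\varepsilon/2)k$ with probability at most $8w^3/k=8/w^2$.

Now condition on the shifts $\sigma_z$. A wrong value agrees with each relevant bit independently with probability $1/2$, so $\mathbb E[2^{\text{score}}]=1$. By Markov's inequality and a union bound, some wrong value scores at least $(1+\varepsilon/2)k$ with probability at most $2^{-\varepsilon k/2}$. Having fewer disagreements never lowers a score. Hence the symbol is weak with probability at most $8/w^2+2^{-\varepsilon k/2}\le\varepsilon/4$.

Changing one pair $(\sigma_z,c_z)$ affects at most $2b$ symbols. By McDiarmid's bounded differences inequality, the probability of more than $\varepsilon S/2$ weak symbols is at most

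$$\exp\left(-\frac{2(\varepsilon S/4)^2}{4Rb^2}\right)=\exp(-w^{11}/32).$$

There are at most $R^2$ intervals. ∎

**Lemma 3.2.** *The probability that any bad event occurs is at most $2^{-k}$.*

*Proof.* It suffices to bound each event by $\mathrm{poly}(w)2^{-2k}$. Lemma 3.1 does this for Seed Failure.

*Scheduling.* A Chernoff bound and a union bound give probability at most $e^{-\rho R}+2Re^{-\rho^2Q}$. Here $\rho R=w^{17}$ and $\rho^2Q=w^6$.

*Notes.* Condition on the contents of a note, and let $y$ be the flip pattern of its frame. By linearity, the decoder's list consists of the transmitted AMD encoding plus each of at most $q$ offsets, and these offsets depend only on $y$. Zero is among them if the frame is clear. Theorem 2.2 bounds the probability that a nonzero offset gives a valid encoding. Also, the transmitted codeword is uniform among $2^{2k}$ possibilities, and by Lemma 2.3 at most $q$ of them become quiet. There are at most $2R$ notes.

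*Forgery.* A silent frame sounds like one of two complementary strings, both determined by the flips. A data frame sounds like one of $w$ strings, determined by the flips and the neighbor's packets and seed. Together these form a collection of at most $(w+2)R$ strings that is independent of the listener's nonce. Each string decodes to a list of at most $R$ nonces. The listener's nonce is among them with probability at most $(w+2)R^22^{-2k}$.

*Fingerprints.* Each evaluation point is drawn after the candidate is fixed. The total probability is at most $2RK2^{-2k}$. ∎

For the rest of this section, assume that no bad event occurs. Then every accepted note was sent by the neighbor in that same frame.

### 3.2 Correctness and Termination

**Lemma 3.3.** *If both endpoints are running, neither raises an alarm. If their labels differ, the sender sets $z_0$ no later than the $3Q$-th clear frame, provided that frame exists.*

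*Proof.* During the first $Q$ clear frames, each endpoint learns the other's nonce. During the next $Q$, each accepts a note. During the next $Q$, the sender accepts a note whose flag is true.

Suppose $u$ never becomes linked. Then there are fewer than $2Q$ clear frames. Its neighbor never accepts a true flag, and so sends no data. Notes are not quiet, so every quiet frame that $u$ hears is silent. Such a frame has at most $(1/2-2\varepsilon)b+1$ flips, and is therefore clear. Thus $u$ hears fewer than $2Q$ quiet frames. ∎

**Lemma 3.4.** *If one endpoint has halted, the other confirms and outputs nothing. It raises an alarm if there are at most $(1/2-3\varepsilon)B$ flips.*

*Proof.* The running endpoint accepts nothing, so it listens whenever it is not signalling. Under the stated bound, at least $2\varepsilon R$ frames have at most $(1/2-2\varepsilon)b$ flips. It hears at least $2\varepsilon R-8\rho R\ge2Q$ of them, and each is quiet. ∎

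**Lemma 3.5.** *If the sender confirms $i$ packets, then the receiver outputs exactly the first $i$ or the first $i-1$ of them.*

*Proof.* The receiver's marks are a prefix of the sender's. A report on packet $i$ requires the receiver to know $z_{i-1}$, so it lacks at most one mark. No fingerprint fails, so $Y_{z_j}=X_j$ for $1\le j\le i$. ∎

### 3.3 Cost to the algorithm

**Lemma 3.6.** *Suppose both endpoints run with different labels, and there are $T$ flips. Then the number $i$ of confirmed packets satisfies $iK\ge g(B,T)-6\varepsilon B$.*

*Proof.* If $i=w$, then $iK=(1-2\varepsilon)B$ and we are done. Assume $i<w$.

First consider an interval $I$ during which the sender stays on one packet, with $g(I)\ge(1+\varepsilon)\varepsilon B$. The special frames cover at most $8\rho Rb=8S/w^2\le\varepsilon S/2$ symbols. Every other symbol is recovered unless it is weak. So at most $\varepsilon S$ symbols are wrong, and the candidate from $I$ is correct.

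Split the frames into an opening interval ending at $z_0$, the stages $(z_{j-1},z_j]$ for $1\le j\le i$, and a last stage $(z_i,R]$. If $z_0$ is never set, the opening interval contains all the frames. By Lemma 3.3, the opening interval has at most $3Q$ clear frames.

We claim that every stage $J$ satisfies

$$g(J)\le(1+\varepsilon)\varepsilon B+2Qb+\varepsilon|J|b.\tag{3.1}$$

If $J$ has at most $2Q$ clear frames, this follows from (2.2). Otherwise, the receiver learns the current marks during the first $Q$ clear frames of $J$. Among the $Q$ clear frames just before the last clear frame of $J$, there is a frame $z$ in which the receiver signals and the sender probes.

The stage does not end at $z$, so the candidate $Y_z$ is wrong. Hence the part $I$ of $J$ before $z$ has $g(I)<(1+\varepsilon)\varepsilon B$. The rest of $J$ has at most $Q+1$ clear frames. Subadditivity and (2.2) give (3.1).

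Now sum over the opening interval and the stages. Since $i+1\le w$ and $(2w+3)Qb\le\varepsilon B$,

$$g(B,T)\le(i+1)(1+\varepsilon)\varepsilon B+(2w+3)Qb+\varepsilon B\le i\varepsilon B+4\varepsilon B.$$

Finally, $iK=i(1-2\varepsilon)\varepsilon B\ge i\varepsilon B-2\varepsilon B$. ∎

The following theorem collects these lemmas.

**Theorem 3.7.** *The procedure $\mathrm{Link}_w$ takes $B$ steps and $2^{O(k)}$ local computation. For any inputs and any fixed pattern of $T$ flips, the following hold with probability at least $1-2^{-k}$.*

1. *If both endpoints run, there is no alarm. If their labels are equal, no packets move. Otherwise the endpoint with the larger label confirms its first $i$ packets, where $iK\ge g(B,T)-6\varepsilon B$. The other endpoint outputs these packets, except possibly the last.*
2. *If only one endpoint runs, it confirms and outputs nothing. It raises an alarm if $T\le(1/2-3\varepsilon)B$.*

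## 4 Unknown Network

### 4.1 Algorithm overview

The algorithm proceeds in *rounds*. In round $j$, each running node executes $\mathrm{Link}_{w_j}$ on all its links in parallel. We use one of two schedules:

$$\text{(I)}\quad w_j=w_0+\big\lceil\sqrt j+\log(2m/\delta)\big\rceil,\qquad\text{(II)}\quad w_j=w_0+\big\lceil(2\log(2jm/\delta))^{1/5}\big\rceil.$$

Schedule (I) gives the polynomial additive term in Theorem 1.1, and schedule (II) gives polynomial computation.

A subscript $j$ marks the parameters of round $j$, and we omit it when the round is fixed. Put $U_j=mB_j$ and $n_J=\sum_{j\le J}B_j$. Both schedules are nondecreasing and unbounded. Both satisfy $w_{2j}\le2w_j$ and $k_j\ge2\log(2jm/\delta)$.

*Tokens.* Alice represents $M$ as a monic polynomial $P$ of degree $L$ over $GF(2)$. A *token* made in a round with parameters $w,k$ has four fields:

- the string $1^{k-1}0$, which makes the token self-delimiting;
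- the number $L$ written in $k$ bits, or zero if $L\ge2^k$;
- the $k$ low coefficients of a previously unused irreducible polynomial $\pi$ of degree $k$;
- the *payload* $P\bmod\pi^w$, which has $wk$ bits.

The moduli $\pi^w$ are pairwise coprime. By the Chinese remainder theorem, $L$ and any tokens with more than $L$ payload bits determine $P$.

**Algorithm 2: round $j$ at a running node.**

1. Alice takes label $w$, and Bob takes label $0$. A relay $v$ holding $s_v$ bits of tokens takes label $\min(w,\lfloor s_v/U\rfloor)$.
2. A node with a positive label fills $w$ packets per link with distinct whole tokens. Each packet gets at least $(1-\varepsilon)K$ token bits and is padded with zeros. Alice makes new tokens for this purpose. A node with label $0$ uses all-zero packets.
3. Run $\mathrm{Link}_w$ on every link. Delete the tokens in confirmed packets, and store those in output packets. Alice discards her remaining tokens.
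4. If Bob knows $L$ and has more than $L$ payload bits, he outputs $M$ and halts. Any other node halts if it raised an alarm on some link.

Step 2 is possible because every existing token has at most $(w+3)k\le\varepsilon K$ bits, and a relay with a positive label holds at least $U\ge mwK$ bits.

Through round $j$, Alice makes at most $jmB_j\le2^{k_j}/(2k_j)$ bits of tokens. There are at least $2^k/(2k)$ irreducible polynomials of degree $k$, so she never runs out. The same bound shows that the tokens with zero in their second field total at most $L$ bits. So once Bob has more than $L$ payload bits, he also knows $L$.

### 4.2 Probability of Failure

**Lemma 4.1.** *With probability at least $1-\delta$, the conclusions of Theorem 3.7 hold on every link in every round.*

*Proof.* Conditioned on the earlier rounds, the inputs of round $j$ are fixed. The total failure probability is at most $\sum_jm2^{-k_j}\le\sum_j\delta/(4j^2)<\delta$. ∎

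Assume this event from now on. Then tokens are never altered or duplicated. No node halts before Bob, and Bob's output is correct.

### 4.3 Number of steps

Let $T_{e,j}$ be the number of flips on link $e$ in round $j$. Let $\mu_j$ be the value of a minimum Alice–Bob cut when link $e$ has capacity $g(B_j,T_{e,j})$. The amounts $f_e$ on any such cut sum to at least $|f|$. So (2.1) gives, for every flow $f$,

$$\mu_j\ge B_j|f|-\sum_eT_{e,j}\psi(f_e).\tag{4.1}$$

Define the *waste* through round $J$ by

$$W_J=14\sum_{j\le J}\varepsilon_jU_j+2mw_JU_J.$$

**Lemma 4.2.** *If Bob has not halted by the end of round $J$, then $\sum_{j\le J}\mu_j\le L+W_J$.*

*Proof.* A relay receives tokens only if its label is below $w$, and it gains at most $U$ bits in a round. By induction, $s_v<(w_j+1)U_j$ throughout round $j$. In particular, its label is $a_v=\lfloor s_v/U\rfloor$. We also write $a_v$ for the labels of Alice and Bob.

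Fix a round $j\le J$. For a link $e=uv$ with $a_u>a_v$, let $x_e$ be the number of token bits in its confirmed packets. By Theorem 3.7,

$$g(B,T_{e,j})-7\varepsilon B\le x_e\le B,$$

and all but at most $K\le\varepsilon B$ of these bits arrive.

For each $i=1,\dots,w$, the set $\{v:a_v\ge i\}$ contains Alice and excludes Bob. Summing over these $w$ cuts gives

$$\sum_ex_e(a_u-a_v)\ge w(\mu_j-7\varepsilon U).$$

Let $I_j$ be the number of token bits that Alice confirms, and let $\Delta_v$ be the change in $s_v$. Then

$$\sum_{\text{relays }v}a_v\Delta_v\le wI_j-\sum_ex_e(a_u-a_v)\le w(I_j-\mu_j+7\varepsilon U).$$

Let $\Psi_j$ be the sum of $s_v^2$ over all relays after round $j$, with $\Psi_0=0$. We have $|\Delta_v|\le U$ and $\sum_v|\Delta_v|\le2U$. At the start of the round, $|s_v-Ua_v|<U$. Therefore

$$\Psi_j-\Psi_{j-1}\le2U\sum_va_v\Delta_v+6U^2.$$

The last two inequalities yield

$$I_j\ge\mu_j-10\varepsilon_jU_j+\frac{\Psi_j-\Psi_{j-1}}{2w_jU_j}.$$

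The denominators are nondecreasing and each $\Psi_j$ is nonnegative. So summation by parts shows that the fractions have a nonnegative sum over $j\le J$.

Of the bits Alice confirms, at most $\sum_j\varepsilon_jU_j$ are lost, and at most $2mw_JU_J$ remain at relays. At most $3\sum_j\varepsilon_jU_j$ lie outside payload fields. Thus Bob has at least $\sum_{j\le J}\mu_j-W_J$ payload bits. Since he has not halted, he has at most $L$. ∎

**Lemma 4.3.** *For every $\eta\in(0,1)$, we have $W_J\le\eta n_J$ once $n_J$ exceeds a threshold depending only on $m$, $\delta$ and $\eta$. Under schedule (I), the threshold is $\mathrm{poly}(m,1/\eta,\log(1/\delta))$.*

*Proof.* Since $B_j=\Theta(w_j^{95})$ and $w_{2j}\le2w_j$, we have $n_J=\Theta(JB_J)$ and $\sum_{j\le J}\varepsilon_jB_j=O(JB_J/w_J)$. Hence

$$W_J/n_J=O\big(m/w_J+m^2w_J/J\big).$$

This tends to zero under both schedules. Under (I) it is $O(m^2\log(2m/\delta)/\sqrt J)$, while $n_J\le\mathrm{poly}(J,\log(2m/\delta))$. ∎

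**Lemma 4.4.** *Let $\beta\in(0,1)$.*

1. *Every flow satisfies $\sum_eT_e\psi(f_e)\ge2d|f|$.*
2. *We have $n^*\le L/\beta+2d/(1-\beta)$.*
3. *Restricting the infimum defining $n^*$ to flows with $|f|\ge\beta$ gives at most $n^*/(1-\beta)$.*

*Proof.* For part 1, use $\psi(x)\ge2x$ and decompose $f$ into paths and cycles. For part 2, send $\beta$ units along a shortest path and use $\psi(\beta)\le2\beta/(1-\beta)$.

For part 3, a flow with $|f|<\beta$ has ratio at least $L/\beta+2d$, by part 1. Replacing it with the flow from part 2 increases the ratio by a factor of at most $1/(1-\beta)$. ∎

**Proof of Theorem 1.1.** Let $\beta=\alpha/4$, and take a flow $f$ with $|f|\ge\beta$. Suppose node $v$ is running at the start of round $J$. Let $J_0$ be the smaller of $J$ and the round in which Bob halts, taking $J_0=J$ if he never halts. Let $T'_e$ count the flips on $e$ before round $J_0$, and let $T''_e$ count those after round $J_0$.

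Bob has not halted by the end of round $J_0-1$. Lemma 4.2 and (4.1) give

$$n_{J_0-1}\le\frac{L+\sum_eT'_e\psi(f_e)}{|f|}+\frac{W_J}{\beta}.\tag{4.2}$$

Next, take a shortest path from Bob to $v$ under the lengths $T''_e$, and let $d''(v)$ be its length. In a round $j$ with $J_0<j\le J$, consider the halted node on this path that is nearest to $v$ along the path. If its next link has at most $(1/2-3\varepsilon_j)B_j$ flips, then the next node halts. This happens in at most $m$ rounds.

In each of the other rounds, $B_j$ is at most $6\varepsilon_jB_j$ plus twice the number of flips on the path in that round. Including round $J_0$, we get

$$n_J-n_{J_0-1}\le2d''(v)+6\sum_{j\le J}\varepsilon_jB_j+(m+1)B_J\le2d''(v)+W_J.\tag{4.3}$$

If $v$ is Alice, Lemma 4.4(1) applied to $T''$ gives $2d''(v)\le\sum_eT''_e\psi(f_e)/|f|$. If $v$ is Bob, then $d''(v)=0$. In either case, add (4.2) and (4.3), use $T'_e+T''_e\le T_e$, and apply Lemma 4.4(3):

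$$n_J\le\frac{n^*}{1-\beta}+\frac{2W_J}{\beta}.$$

Let $A$ be the threshold of Lemma 4.3 for $\eta=\beta^2/2$. Then either $n_J\le A$, or

$$n_J\le n^*/(1-\beta)^2\le(1+\alpha)n^*.$$

This bounds the end of every round in which $v$ runs, so $v$ halts within the stated time. For a relay, use $d''(v)\le d(v)$ in (4.3) and argue in the same way.

Under schedule (II), $2^{O(k_j)}=\mathrm{poly}(jm/\delta)$. This covers the link procedure and an exhaustive search for irreducible polynomials. The remaining work is polynomial arithmetic, which gives the computation bound. ∎

## 5 Lower Bounds

### 5.1 One receiver

The adversary attacks a cut that moves from Alice toward Bob. Give each node an integer time $\theta_v\in[0,n]$, with $\theta_{\rm Alice}=0$ and $\theta_{\rm Bob}=n$. For a link $e=uv$ with $\theta_u\le\theta_v$, its *window* is the set of steps in $(\theta_u,\theta_v]$. Let $\ell_e$ be the size of this window. Throughout this section, all free bits are zero.

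**Lemma 5.1.** *Let $M$ be uniform. Let $Z$ be a random flip pattern inside the windows, independent of $M$ and of the nodes' random bits. Then Bob outputs $M$ within $n$ steps with probability at most*

$$2^{-L+\sum_e\ell_e}\max_z\Pr[Z=z].$$

*Proof.* Fix the nodes' random bits. For a step $\tau$ in the window of $e=uv$, where $\theta_u<\theta_v$, let $Y_{e,\tau}$ be the bit that $v$ hears. If $v$ hears nothing, let $Y_{e,\tau}=Z_{e,\tau}$. In both cases, $Y_{e,\tau}\oplus Z_{e,\tau}$ is determined by $M$ and the earlier noise. So for each $M$, the map $Z\mapsto Y$ is injective.

We show by induction on $\tau$ that, if $\theta_v\ge\tau$, then $Y$ determines everything $v$ hears through step $\tau$. For $\tau\ge1$, such a node is not Alice. By the induction hypothesis, $Y$ determines its actions through step $\tau$.

Consider a link from $v$ to a neighbor $u$. If $\theta_u<\tau$, then any bit $v$ hears on it is part of $Y$. If $\theta_u\ge\tau$, then the link has had no flips so far, and $Y$ determines the actions of both endpoints. This completes the induction.

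Thus Bob's output is a function $\phi(Y)$. For each of the $2^{\sum_e\ell_e}$ values $y$, injectivity gives

$$\Pr[M=\phi(y),\,Y=y]\le2^{-L}\max_z\Pr[Z=z].$$

Summing over $y$ proves the lemma. ∎

**Lemma 5.2.** *For integers $\ell,T\ge0$, let $g=g(\ell,T)$. The number of $\ell$-bit strings of weight at most $T$ is at least $2^{\ell-g-O(\sqrt g)-2}$.*

*Proof.* The cases $T=0$ and $T\ge\ell/2$ are immediate. Otherwise let $p=T/\ell$ and $\sigma^2=\ell p(1-p)$. A binomial variable with an integer mean has that mean as its median. With Chebyshev's inequality, this shows that $\ell$ independent Bernoulli$(p)$ bits have weight in $[T-2\sigma,T]$ with probability at least $1/4$.

Each string with such a weight has probability at most $2^{-\ell h(p)+2\sigma\log((1-p)/p)}$. The ratio

$$\frac{p(1-p)\log^2((1-p)/p)}{1-h(p)}$$

is continuous on $(0,1/2)$ and has finite limits at both ends. Hence $\sigma\log((1-p)/p)=O(\sqrt g)$, and the bound follows. ∎

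**Lemma 5.3.** *If the integer $n$ is at most $(1-\alpha)n^*$, then the times can be chosen so that $\sum_eg(\ell_e,T_e)\le(1-\alpha)L+m+1$.*

*Proof.* Orient the links arbitrarily, and first let the relays have arbitrary real times. For $\xi\in(0,1)$ and a vector $x$ with all $|x_e|\le1-\xi$, define

$$\Lambda(x,\theta)=\sum_{e=(u,v)}\big(x_e(\theta_v-\theta_u)-T_e\psi(|x_e|)\big).$$

This function is continuous and concave in $x$, on a compact convex set, and it is affine in $\theta$. By Sion's minimax theorem [16], $\inf_\theta\max_x\Lambda=\max_x\inf_\theta\Lambda$.

If $x$ is not conserved at some relay, then $\inf_\theta\Lambda=-\infty$. Otherwise $\Lambda=nF-c$, where $F$ is the net flow into Bob and $c=\sum_eT_e\psi(|x_e|)$. The definition of $n^*$ gives $n^*F\le L+c$, and this is trivial if $F\le0$. So $nF-c\le(1-\alpha)L$.

Convexity gives $\psi((1-\xi)t)\le(1-\xi)\psi(t)$. By (2.1),

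$$\max_x\Lambda(x,\theta)\ge(1-\xi)\sum_{e=uv}g(|\theta_u-\theta_v|,T_e).$$

Taking $\xi$ small, we find real times for which this sum is at most $(1-\alpha)L+1$. Clamp the times to $[0,n]$ and round them down. By Lemma 2.1, each term grows by at most $1$. ∎

**Proof of Theorem 1.2.** Let $C'$ be a sufficiently large constant.

**Case I: $L\ge C'm/\alpha^2$.** Suppose $n\le(1-\alpha)n^*$, and take the times from Lemma 5.3. In each window independently, choose a uniform pattern of at most $T_e$ flips. By Lemmas 5.1 and 5.2 and the Cauchy–Schwarz inequality, the success probability is at most

$$2^{-\alpha L+O(\sqrt{mL}+m)}<2/3.$$

This is a contradiction.

**Case II: $L<C'm/\alpha^2$.** Give link $e$ the length

$$t_e=\max\big(0,\lfloor2T_e-2\sqrt{6mT_e}\rfloor\big),$$

and let $D(v)$ be the resulting distance from Alice. Suppose $n\le D(\text{Bob})$. Put $\theta_v=\min(n,D(v))$, so that $\ell_e\le t_e$. Flip each step in each window independently with probability $1/2$.

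By Chebyshev's inequality, each link exceeds its budget with probability at most $1/(12m)$. So the algorithm succeeds with probability at least $(2/3)(11/12)>1/2$. But Lemma 5.1 bounds this probability by $2^{-L}\le1/2$. Hence $n>D(\text{Bob})$.

Let $\beta=\alpha/4$. The AM–GM inequality gives $t_e\ge2(1-\beta)T_e-4m/\beta$. With Lemma 4.4(2),

$$n>2(1-\beta)d-\frac{4m^2}{\beta}\ge(1-2\beta)n^*-\frac{L+4m^2}{\beta}.$$

The last term is $O(m^2/\alpha^3)$. For $C$ large enough, it is at most $\alpha n^*/2$. Thus $n>(1-\alpha)n^*$. ∎

### 5.2 Two receivers

**Proof of Theorem 1.3.** Alice and two relays $r_1,r_2$ form a triangle. Receiver $t_i$ is joined to $r_i$ by $10^4$ parallel links. Budget list $i$ allows $\lfloor L/4\rfloor$ flips on each link between $r_i$ and $t_i$, and none elsewhere.

*Known budgets.* Alice sends the second half of $M$ to $r_i$. At the same time she sends all of $M$, in order, to the other relay. That relay forwards the first half to $r_i$, and forwards everything to its own receiver, which finishes by step $L+O(1)$.

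By step $L/2+O(1)$, the relay $r_i$ has $M$. It then runs Theorem 1.1 on the parallel links to $t_i$, with $\delta=1/3$. A flow of $0.01$ on each of these links gives

$$n^*\le0.01L+L/1.98<0.516L.$$

For large $L$, both receivers therefore finish within $1.02L$ steps.

*Unknown budgets.* Take any algorithm, and run it with a uniform message and no flips for $n=\lfloor0.555L\rfloor$ steps. Assign weights to the bits that the relays hear on the triangle. A bit heard on a link to Alice has weight $1$. On the link $r_1r_2$, a zero has weight $\log(3/2)$ and a one has weight $\log3$.

In any step, either at most one relay hears a bit on $r_1r_2$, or the link is silent and both hear zero. So this link contributes at most $\log3$ per step. The total weight is at most $(2+\log3)n<1.99L$. Hence there is a fixed $i$ such that, with probability at least $1/2$, the bits heard by $r_i$ have weight at most $0.995L$.

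Fix the random bits. The bits heard by $r_i$ on the triangle determine the behavior of both $r_i$ and $t_i$ through step $n$. The possible sequences of these bits are the leaves of a decision tree. At each branching, the values $2^{-\text{weight}}$ sum to one. So at most $2^{0.995L}$ sequences have weight at most $0.995L$.

From step $n+1$ through step $\lfloor1.05L\rfloor$, flip every link of $t_i$ independently with probability $1/2$ per step. This respects budget list $i$ with probability $1-o(1)$. Every further bit that $t_i$ hears is a fresh uniform bit. So $t_i$ outputs $M$ with probability at most $1/2+2^{-0.005L}$. For large $L$, some message and some pattern within the budgets therefore give success probability below $2/3$. ∎

## 6 Conclusion

In a synchronous network of private links, the time needed to send a message to one receiver is asymptotically $n^*$. This time can be achieved with no knowledge of the noise or the topology, and with $L$ known only to Alice, given just $\delta$ and a bound on the number of links. With two receivers, not knowing the noise can cost a constant factor.

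Several problems remain open. First, what is the largest possible factor for multiple receivers? Second, what is the optimal time for short messages in large networks, where our additive term dominates? Third, can the same time be achieved without a common clock? Finally, our leading constant relies on the adversary not knowing which endpoint is sending. What replaces $\psi$ if it can see the direction of traffic but not its contents?
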